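# Local invariance principles with optimal exponents for semialgebraic convex bodies

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $X^{(n)}$ be the empirical process of $n$ independent observations with a bounded density on $[0,1]^d$, and let $\mathscr C$ be any semialgebraic family of convex bodies. We find, up to powers of $\log n$, the smallest error with which a Brownian bridge can approximate $X^{(n)}$ uniformly over all translates of the members of $\mathscr C$. This error is $n^{-1/(2r)}$, where the integer $r$ is the dimension of the cone formed by the normals to these bodies at their smooth boundary points. The result is local. For bodies shrunk by a factor $h\in[n^{-1/d},1]$, the smallest error is $h^{d/2}(nh^d)^{-1/(2r)}$, again up to powers of $\log n$, and one bridge attains it for all $h$. For these classes, the exponent $1/(2d)$ of Massart and Rio is therefore optimal exactly when the normals fill an open set. The exponent $1/2$ of Komlós, Major and Tusnády is attained exactly for polytopes with finitely many facet directions. We deduce the optimal exponent in the Gaussian approximation of the density estimator with any semialgebraic convex window.

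*Mathematics Subject Classifications (2020):* 60F17, 62G07, 42B10, 14P10

## 1 Introduction and results

All random variables are defined on a probability space which carries a uniform variable independent of the sample.

*Definitions and notations.* Let $d\ge2$ and $I=[0,1]$. The observations $x_1,x_2,\dots$ are independent, and their common law $\mu$ has a bounded density $f$ on $I^d$. We do not ask $f$ to be continuous or positive. The empirical process is

$$X^{(n)}(g)=n^{-1/2}\sum_{i=1}^n\Big(g(x_i)-\int g\,d\mu\Big).$$

Sets are identified with their indicator functions. By a Brownian bridge indexed by a class $\mathscr S$ of sets we mean a centered Gaussian process with the covariance of $X^{(n)}$, whose paths are a.s. continuous for the pseudometric $\mu(S\triangle S')$.

A convex body is a compact convex set with nonempty interior. We write $|A|$ for Lebesgue measure, $\mathbb B$ for the Euclidean unit ball and $A^\circ$ for the polar of $A$. The letters $c,C$ and the signs $\lesssim,\asymp$ involve positive constants which depend only on $d$, $\|f\|_\infty$ and the class under study. The same is true of the threshold in "$n$ large enough".

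Given $\mathscr S$, one wants to know how small $\sup_{\mathscr S}|X^{(n)}-B_n|$ can be made by a good choice of the bridge $B_n$. For intervals of the line, the answer is $n^{-1/2}\log n$ (Komlós et al. 1975). For rectangles of the plane and the uniform law, Tusnády (1977) obtained $n^{-1/2}(\log n)^2$.

For Vapnik–Chervonenkis classes with a perimeter condition in $\mathbb R^d$, Massart (1989) obtained $n^{-1/(2d)}$ up to logarithms; see also Koltchinskii (1994). Rio (1994) made this bound local. When $f$ is smooth and positive, his theorem gives, for a Vapnik–Chervonenkis class of convex sets of diameter at most $h$,

$$\sqrt n\,\sup_{\mathscr S}|X^{(n)}-B_n|=O\big((nh^d)^{(d-1)/(2d)}\sqrt{\log n}+\log n\big)\quad\text{a.s.}\tag{1.1}$$

By a theorem of Beck (1985), the exponent in (1.1) cannot be lowered for Euclidean balls.

Cattaneo and Yu (2025) improved Rio's rate for Lipschitz functions, which excludes indicators. The rates of Berthet and Mason (2006) and Cattaneo et al. (2026) are governed by the entropy of the class. Huang et al. (2026) proved lower bounds for smoothness classes and distribution functions.

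Thus the worst exponent in dimension $d$ is known. These results do not say what the exponent of a *given* class is, nor which feature of the class decides it. We answer both questions for translation invariant semialgebraic classes of convex bodies.

*Statement of results.* A set is semialgebraic if it is a finite Boolean combination of sets defined by polynomial inequalities. A family $\mathscr C=\{S_\theta:\theta\in\Theta\}$ is semialgebraic if $\Theta$ and $\{(\theta,x):x\in S_\theta\}$ are. A boundary point of a convex set is *smooth* if the supporting hyperplane there is unique. A cone is a union of lines through the origin.

**Definition.** Let $\mathscr C$ be a nonempty semialgebraic family of convex bodies. Let $\Gamma(\mathscr C)$ be the cone of all vectors normal to some member of $\mathscr C$ at some smooth boundary point. This cone is semialgebraic. Its dimension $r\in\{1,\dots,d\}$ is the *normal dimension* of $\mathscr C$. We put

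$$\mathscr C_h=\{t+hS:\ t\in\mathbb R^d,\ S\in\mathscr C\}.$$

**Definition.** Let $\Gamma$ be a semialgebraic cone and $b\ge1$ an integer. The class $\mathscr K(\Gamma,b)$ consists of the closed convex sets $S$ with nonempty interior such that

- the normals to $S$ at smooth boundary points belong to $\Gamma$;
- some nonzero polynomial of degree at most $b$ vanishes on $\partial S$.

For a suitable $b$, all the classes $\mathscr C_h$ are contained in $\mathscr K(\Gamma(\mathscr C),b)$. Let $\delta(S)$ denote the diameter of $S\cap I^d$.

**Theorem 1.1** *Let $\Gamma$ be a semialgebraic cone of dimension $r\ge1$. For $n$ large enough, there is a Brownian bridge $B_n$ indexed by $\mathscr K(\Gamma,b)$ such that, with probability at least $1-n^{-2}$, every $S\in\mathscr K(\Gamma,b)$ satisfies*

$$\sqrt n\,|X^{(n)}(S)-B_n(S)|\le\big(1+n\,\delta(S)^d\big)^{(r-1)/(2r)}(\log n)^{b+3d+5}.$$

**Theorem 1.2** *Let $\mathscr C$ be a semialgebraic family of convex bodies with normal dimension $r$. Let $n$ be large enough and $n^{-1/d}\le h\le1$. Then every Brownian bridge $B_n$ indexed by $\mathscr C_h$ satisfies, with probability at least $1-n^{-2}$,*

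$$\sqrt n\sup_{S\in\mathscr C_h}|X^{(n)}(S)-B_n(S)|\ge(nh^d)^{(r-1)/(2r)}(\log n)^{-d-4}.$$

The Borel–Cantelli lemma gives the following classification.

**Corollary 1.1** *Let $\mathscr C$ be as in Theorem 1.2 and $n^{-1/d}\le h_n\le1$. Up to powers of $\log n$, the best almost sure rate in the strong invariance principle for $(\mathscr C_{h_n})$ is $h_n^{d/2}(nh_n^d)^{-1/(2r)}$. For $h_n=1$ it is $n^{-1/(2r)}$.*

*Remarks.* Only the exponents $\frac12,\frac14,\dots,\frac1{2d}$ occur. A convex body is the intersection of its supporting half-spaces at smooth points. Hence $r=1$ means that $\mathscr C$ consists of polytopes with facet directions in a fixed finite set. For every other family the exponent is at most $1/4$. Here are some examples, with $h=1$ and logarithms omitted.

| Translates of | $r$ | Best rate |
|---|---|---|
| boxes with sides parallel to the axes | $1$ | $n^{-1/2}$ |
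| a polytope of $\mathbb R^3$, rotated in all ways about a fixed axis | $2$ | $n^{-1/4}$ |
| a product of any number of discs | $2$ | $n^{-1/4}$ |
| the symmetric $m\times m$ matrices with spectrum in $[0,1]$ | $m$ | $n^{-1/(2m)}$ |
| the unit ball of the operator norm on $m\times m$ matrices | $2m-1$ | $n^{-1/(4m-2)}$ |
| a truncated circular cone | $d-1$ | $n^{-1/(2d-2)}$ |
| a ball, or all rotations of a semialgebraic convex body | $d$ | $n^{-1/(2d)}$ |

For the operator norm, (1.1) only gives $n^{-1/(2m^2)}$. Theorem 1.1 also covers unbounded sets. For instance, it gives the upper bound $n^{-1/(2m)}$, up to logarithms, for the empirical distribution function of symmetric $m\times m$ matrices in the Loewner order.

The main new points are the upper bound for $1<r<d$ and the matching lower bound for every family. When $r=d$, (1.1) has a smaller logarithmic factor than ours, and Beck's bound for balls loses none. We do not determine the exact power of $\log n$, and we do not treat general nonconvex classes.

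We turn to density estimation. Let $W$ be a semialgebraic convex body, and let $r$ be the normal dimension of $\{W\}$. Consider a kernel $\Psi=\int\mathbb 1_{sW}\,\pi(ds)$, where $\pi$ is a finite signed measure on $]0,1]$. Put

$$f_{n,h}(x)=\frac1{nh^d}\sum_{i=1}^n\Psi\Big(\frac{x_i-x}h\Big),\qquad Z_{n,h}=\sqrt{nh^d}\,(f_{n,h}-\mathbb Ef_{n,h}).$$

**Corollary 1.2** *For $n$ large enough, the following statements hold, each with probability at least $1-n^{-2}$.*

(i) *For suitable centered Gaussian fields $G_{n,h}$ with the same joint covariance as the $Z_{n,h}$,*

$$\|Z_{n,h}-G_{n,h}\|_\infty\le(nh^d)^{-1/(2r)}(\log n)^C\quad\text{for all }h\in[n^{-1/d},1].$$

(ii) *If $\Psi=\mathbb 1_W/|W|$ and $h\in[n^{-1/d},1]$, any given continuous centered Gaussian field $G$ with the covariance of $Z_{n,h}$ satisfies*

$$\|Z_{n,h}-G\|_\infty\ge(nh^d)^{-1/(2r)}(\log n)^{-C}.$$

The proof of (1.1) uses $R^d$ Haar functions to approximate the sets with squared $L^2$ error $1/R$. Our main step, in Sect. 3, shows that one set of frequencies of volume about $R^r$ achieves this error for the whole class. The difficulty comes from edges and vertices, whose normals leave $\Gamma$ and fill the whole space. We control them through the logarithmic gradient of a polynomial vanishing on the boundary.

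Section 2 gives a coupling inequality which does not require a Haar basis. Theorems 1.1 and 1.2 are proved in Sects. 4 and 5, and Corollary 1.2 in Sect. 6. Three lemmas of real algebraic geometry are proved in the Appendix.

## 2 Strong approximation

We need a coupling whose error is small in each direction separately. Replacing the summands one at a time by transport is the method of Zhai (2018). The use of Hermite expansions and hypercontractivity for a velocity field comes from Bonis (2020). Ruan (2026) obtains mean square bounds which hold simultaneously for spectral projections. We give a full proof of the $L^q$ form used here.

**Theorem 2.1** *Let $Y_1,\dots,Y_n$, $n\ge2$, be iid centered vectors in a Euclidean space, with $|Y_i|\le1$. Let $q\ge2$. Then $\sum Y_i$ can be coupled with a centered Gaussian vector $G$ of the same covariance so that, for every unit vector $u$,*

$$\Big\|u\cdot\Big(\sum_{i=1}^nY_i-G\Big)\Big\|_q\le Cq(\log n)^2,$$

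*where $C$ is an absolute constant.*

*Proof.* Let $\Sigma$ be the covariance of $Y_1$, and let $g$ have law $N(0,\Sigma)$. Fix $0\le k<n$, and put $\sigma^2=8q$, $Q=\sigma^2\mathrm{Id}+k\Sigma$ and $\kappa=\sigma^2+k$. Then

$$\sigma^2\mathrm{Id}\preceq Q\preceq\kappa\,\mathrm{Id},\qquad\kappa\Sigma\preceq Q.\tag{2.1}$$

Let $\gamma$ be the density of $N(0,Q)$. We first couple the densities $\rho_0=\mathbb E\gamma(\cdot-Y_1)$ and $\rho_1=\mathbb E\gamma(\cdot-g)$.

For a vector $z$, put $\mathcal E_z=\gamma(\cdot-z)/\gamma$ and $z_s=\exp(-sQ^{-1})z$. Differentiating $\gamma(\cdot-z_s)$ in $s$ gives

$$\gamma-\gamma(\cdot-z)=\operatorname{div}(\gamma F_z),\qquad F_z=\int_0^\infty Q^{-1}z_s\,\mathcal E_{z_s}\,ds.$$

So $\rho_t=(1-t)\rho_0+t\rho_1$ solves the continuity equation with velocity $\gamma F/\rho_t$, where $F=\mathbb EF_g-\mathbb EF_{Y_1}$. Jensen's inequality gives $\rho_t\ge\gamma/2$.

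We apply the superposition principle (Ambrosio et al. 2008, Theorem 8.2.1): if the velocity is in $L^q(\rho_t\,dx\,dt)$, some random integral curve of this velocity has marginals $\rho_t$. The endpoints $U_0,U_1$ of this curve satisfy, for all $u$,

$$\|u\cdot(U_1-U_0)\|_q\le2\,\|u\cdot F\|_{L^q(\gamma)}.\tag{2.2}$$

We now bound the right side, which also justifies the use of the principle. Let $z$ be $Y_1$ or $g$. Put $a=u\cdot Q^{-1}z_s$ and $y=Q^{-1/2}z_s$. From (2.1) and $\lambda e^{2s/\lambda}\ge\lambda+2s$ we get

$$|y|^2\le\frac{|z|^2}{\sigma^2+2s},\qquad\mathbb Ea^2\le\frac1{\kappa(\sigma^2+2s)},\qquad\|\mathbb Eyy^T\|_{\rm op}\le\frac{e^{-2s/\kappa}}\kappa.$$

The Hermite component of order $m$ of $\mathbb E(a\,\mathcal E_{z_s})$ is determined by the tensor $\mathbb E(a\,y^{\otimes m})$. Its norm in $L^2(\gamma)$ is $|\mathbb E(a\,y^{\otimes m})|/\sqrt{m!}$. The orders $0$ and $1$ cancel in $F$, because $Y_1$ and $g$ have the same first two moments. For $m\ge2$, Bessel's inequality gives

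$$|\mathbb E(a\,y^{\otimes m})|^2\le\|\mathbb Eyy^T\|_{\rm op}\;\mathbb E(a^2|y|^{2m-2}).$$

Moreover $\mathbb E(a^2|z|^{2m-2})\le2^mm!\,\mathbb Ea^2$. This is trivial for $Y_1$. For $g$ it follows from Hölder's inequality and $\mathbb E|g|^2\le1$.

By hypercontractivity, the $L^q$ norm of a component of order $m$ is at most $q^{m/2}$ times its $L^2$ norm. Hence

$$\|u\cdot F\|_{L^q(\gamma)}\le\frac2\kappa\int_0^\infty e^{-s/\kappa}\sum_{m\ge2}\Big(\frac{2q}{\sigma^2+2s}\Big)^{m/2}ds\le\frac{Cq\log n}{\sigma^2+k}.\tag{2.3}$$

Let $P_k$ be the law of $Y_{k+1}+\dots+Y_n$ plus an independent $N(0,\sigma^2\mathrm{Id}+k\Sigma)$ vector. Adding an independent copy of $Y_{k+2}+\dots+Y_n$ to $U_0$ and $U_1$ couples $P_k$ with $P_{k+1}$.

The laws $P_0$ and $P_n$ are those of $\sum Y_i$ and $G$ with an added $N(0,\sigma^2\mathrm{Id})$ noise. This noise has $L^q$ norm at most $Cq$ in direction $u$. Glue all these couplings, and sum (2.2) and (2.3) over $k$. □

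## 3 Fourier concentration for convex bodies

Here $\Gamma$ is a semialgebraic cone of dimension $r$, and $\mathscr K_0$ is the class of members of $\mathscr K(\Gamma,b)$ contained in $I^d$. We write $\hat g(\xi)=\int g(x)e^{-i\xi\cdot x}dx$.

**Theorem 3.1** *For every $R\ge2$ there is a set $A_R\subset\mathbb R^d$ such that*

$$|A_R|\lesssim R^r(\log R)^{b+2d},\qquad\sup_{S\in\mathscr K_0}\int_{\mathbb R^d\setminus A_R}|\widehat{\mathbb 1_S}|^2\lesssim\frac{(\log R)^b}R.$$

Let $\Gamma^{\mathbb C}$ be the Zariski closure of $\Gamma$ in $\mathbb C^d$. It is a complex cone of complex dimension $r$. For $\eta=(\eta_1,\dots,\eta_b)\in(\mathbb C^d)^b$, define

$$V(\eta)=\det\Big(\mathrm{Id}+\sum_j\eta_j\eta_j^*\Big)^{1/2}.$$

The set $A_R$ will be an enlargement of the symmetric set

$$\Lambda_R=\{\xi\in\mathbb R^d:\ \xi=\eta_1+\dots+\eta_b\ \text{ with }\eta_j\in\Gamma^{\mathbb C}\text{ and }V(\eta)\le R\}.$$

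A semialgebraic set has *bounded complexity* if the ambient dimension and the number and degrees of its defining polynomials are bounded. No bound is put on the coefficients. Thus $\Lambda_R$ has bounded complexity, uniformly in $R$. The next three lemmas are proved in the Appendix.

**Lemma 3.1** $|\Lambda_R|\lesssim R^r(\log R)^b$.

**Lemma 3.2** *For each $S\in\mathscr K_0$ there is a nonzero polynomial $p$ of degree at most $b$, vanishing on $\partial S$, such that*

$$\big|\{x\in I^d:\ p(x)\ne0,\ \nabla p(x)/p(x)\notin\Lambda_R\}\big|\lesssim R^{-1}(\log R)^b.$$

**Lemma 3.3** *Let $\Lambda\subset\mathbb R^d$ be semialgebraic and $\alpha>0$. There is a set $\Lambda^+$ which contains every convex body $E$ with $|E\cap\Lambda|\ge\alpha|E|$, and which satisfies $|\Lambda^+|\le C|\Lambda|$. Here $C$ depends only on $\alpha$ and the complexity of $\Lambda$.*

*Proof of Theorem 3.1* Let $\Lambda^+$ be given by Lemma 3.3 for $\Lambda=\Lambda_R$ and $\alpha=3^{-d}/2$. This set does not depend on $S$. Put $\varepsilon_R=R^{-1}(\log R)^b$, and fix $S\in\mathscr K_0$.

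*Caps.* For $\xi\in\mathbb R^d$, let $x^*$ maximize $\xi\cdot x$ on $S$. Put

$$\sigma_\xi(x)=\xi\cdot(x^*-x),\qquad T_s(\xi)=\{x\in S:\sigma_\xi(x)\le s\}.$$

Write $T(\xi)=T_1(\xi)$, $\tau(\xi)=|T(\xi)|$ and $E(\xi)=(T(\xi)-T(\xi))^\circ$. Note that $\xi\in E(\xi)$. By convexity,

$$T_s(\xi)\subset x^*+s\,(T(\xi)-x^*)\qquad(s\ge1).\tag{3.1}$$

By John's theorem and (3.1), there are affine coordinates, which we call *adapted to $\xi$*, in which

$$\mathbb B\subset T(\xi)\subset d\,\mathbb B,\qquad|x|\le3d\,(1+\sigma_\xi(x))\ \text{ for }x\in S.\tag{3.2}$$

The map back to the original coordinates has Jacobian $\asymp\tau(\xi)$. In particular $|E(\xi)|\asymp1/\tau(\xi)$. We claim that

$$\xi'\in\xi+\tfrac12E(\xi)\ \Longrightarrow\ \tfrac12E(\xi)\subset E(\xi')\subset2E(\xi).\tag{3.3}$$

By (3.1), the function $(\xi'-\xi)\cdot x$ varies by at most $s/2$ on $T_s(\xi)$ for $s\ge1$. If $x\in T(\xi')$ and $s=\sigma_\xi(x)\ge1$, then $1\ge\xi'\cdot(x^*-x)\ge s/2$. Hence $T(\xi')\subset T_2(\xi)$. In particular the maximum of $\xi'\cdot x$ over $S$ is attained in $T_2(\xi)$, so $\sigma_{\xi'}\le2$ on $T(\xi)$. These two inclusions and (3.1) give (3.3).

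*Frequencies outside $\Lambda_R$ have small caps.* We prove that

$$\int_{\mathbb R^d\setminus\Lambda_R}\tau(\xi)^2\,d\xi\lesssim\varepsilon_R.\tag{3.4}$$

Let $p$ be as in Lemma 3.2 and $\Phi=-\nabla p/p$. Given $\xi$, let $y$ maximize $|p|e^{-\sigma_\xi}$ on $S$. Since $p$ vanishes on $\partial S$, the point $y$ is interior, and so $\Phi(y)=\xi$.

Pass to coordinates adapted to $\xi$, and scale $p$ so that $\sup_{\mathbb B}|p|=1$. Then $p$ and its derivatives are $\lesssim(1+|x|)^b$, while $|p(y)|e^{-\sigma_\xi(y)}\ge1/e$. By (3.2), this forces $|y|\lesssim1$ and $|p(y)|\ge1/e$. So the Hessian of $\log|p|$ at $y$ is bounded. In the original coordinates, this yields

$$\tau(\Phi(y))^2\,|\det D\Phi(y)|\le C.\tag{3.5}$$

Let $Y$ be the set of $y\in S$ with $p(y)\neq0$ which satisfy (3.5) and $\Phi(y)\notin\Lambda_R$. We have shown that $\Phi(Y)=\mathbb R^d\setminus\Lambda_R$. By the area formula, the integral in (3.4) is at most $C|Y|$. Lemma 3.2 now gives (3.4).

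Call $\xi$ *good* if at least half of $\xi+\frac12E(\xi)$ lies in $\Lambda_R$, and *bad* otherwise. Since $\xi+\frac12E(\xi)\subset\frac32E(\xi)$, Lemma 3.3 gives

$$E(\xi)\subset\tfrac32E(\xi)\subset\Lambda^+\qquad\text{for good }\xi.\tag{3.6}$$

For bad $\xi$ we have $1\lesssim\tau(\xi)\,|(\xi+\frac12E(\xi))\setminus\Lambda_R|$. If $\xi'\in\xi+\frac12E(\xi)$, then (3.3) gives $\tau(\xi)\asymp\tau(\xi')$ and $\xi\in\xi'+E(\xi')$. By Fubini's theorem and (3.4),

$$\int_{\rm bad}\tau(\xi)^2d\xi\lesssim\int_{\mathbb R^d\setminus\Lambda_R}\tau(\xi')^3|E(\xi')|\,d\xi'\lesssim\varepsilon_R.\tag{3.7}$$

*From frequencies to points.* For $x$ interior to $S$, let $M(x)=(S-x)\cap(x-S)$. This is the Macbeath region of $x$, moved to the origin. We transport (3.7) to $S$ by the gradient of the logarithmic Laplace transform, a device used by Klartag (2006).

Let $\bar x(\xi)$ be the mean of the probability density proportional to $e^{-\sigma_\xi}\mathbb 1_S$. The map $\bar x$ is smooth, and its derivative is the covariance matrix of this density. Every interior point $x$ is a value of $\bar x$, because $\xi\mapsto\log\int_Se^{\xi\cdot(y-x)}dy$ tends to infinity with $|\xi|$ and so has a minimum.

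In adapted coordinates, (3.2) shows that this density is $\lesssim e^{-|x|/(3d)}$. Its covariance is then bounded, so $\det D\bar x(\xi)\lesssim\tau(\xi)^2$ in the original coordinates.

In adapted coordinates the density is also at least $c$ times the uniform density on $\mathbb B$. So its mean is $(1-c)y$ for some $y\in S$, and $\bar x(\xi)+c\,\mathbb B\subset S$. Hence $M(\bar x(\xi))^\circ\subset CE(\xi)$.

Let $\mathcal B$ be the image under $\bar x$ of the set of bad frequencies. By (3.6) and (3.7),

$$|\mathcal B|\lesssim\varepsilon_R,\qquad M(x)^\circ\subset C\Lambda^+\ \text{ for every interior point }x\notin\mathcal B.\tag{3.8}$$

*A partition of unity.* The covering argument below goes back to Ewald et al. (1970). Related partitions are used in Fourier analysis by Bampouras and Perfekt (2024). We have

$$y\in x+\tfrac12M(x)\ \Longrightarrow\ \tfrac12M(x)\subset M(y)\subset\tfrac32M(x).\tag{3.9}$$

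The first inclusion is clear. For the second, write $x=\frac23y+\frac13(3x-2y)$ and note that $3x-2y\in S$.

Let $\epsilon=1/(16\sqrt d)$. Choose a maximal family of interior points $z_1,z_2,\dots$ such that the sets $z_i+\epsilon M(z_i)$ are disjoint. Let $J_i$ be a centered ellipsoid with $J_i\subset M(z_i)\subset\sqrt d\,J_i$. Disjointness gives $\sum|J_i|\lesssim1$.

By maximality and (3.9), each interior point lies in some $z_i+4\epsilon M(z_i)\subset z_i+\frac14J_i$. If $z_i+\frac12J_i$ meets $z_j+\frac12J_j$, then (3.9) gives $\frac13M(z_i)\subset M(z_j)\subset3M(z_i)$. A comparison of volumes shows that, for each $i$, this happens for a bounded number of indices $j$.

Take a function $0\le\psi\le1$, equal to $1$ on $\frac14\mathbb B$ and supported in $\frac12\mathbb B$, whose derivatives of order $k$ are bounded by $C^{k+1}(k!)^2$. Let $\psi_i$ be its image under an affine map from $\mathbb B$ onto $z_i+J_i$. Put

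$$\phi_i=\psi_i\prod_{j<i}(1-\psi_j).$$

Then $\sum\phi_i$ is the indicator of the interior of $S$. In the coordinates of $J_i$, the function $\phi_i$ is a product of boundedly many factors satisfying derivative bounds of the same form. So $\phi_i$ satisfies such bounds too. Integrating by parts $k$ times and optimizing in $k$, we get

$$|\hat\phi_i(\xi)|\lesssim|J_i|\exp\Big(-c\,\big(\max_{v\in J_i}\xi\cdot v\big)^{1/2}\Big).$$

Consequently the $L^2$ norm of $\hat\phi_i$ outside $KJ_i^\circ$ is $\lesssim e^{-c\sqrt K}$ for $K\ge1$.

Let $\mathcal I$ be the set of $i$ such that $\phi_i$ is nonzero at some point outside $\mathcal B$. The function $\sum_{i\notin\mathcal I}\phi_i$ lies between $0$ and $\mathbb 1_{\mathcal B}$, so its squared $L^2$ norm is $\lesssim\varepsilon_R$.

For $i\in\mathcal I$, (3.8) and (3.9) give $J_i^\circ\subset C_1\Lambda^+$ for a constant $C_1$. Hence $|J_i|\gtrsim1/|\Lambda^+|$, and $\mathcal I$ has $\lesssim|\Lambda^+|$ elements. Put $A_R=C_1K\Lambda^+$ with $K=C_2(\log R)^2$. Outside $A_R$, the $L^2$ norm of $\sum_{i\in\mathcal I}\hat\phi_i$ is $\lesssim|\Lambda^+|e^{-c\sqrt K}$.

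By Lemmas 3.1 and 3.3, $|\Lambda^+|\lesssim R^r(\log R)^b$. So the last norm is $\lesssim1/R$ when $C_2$ is large, and $A_R$ has the required volume. □

## 4 The local invariance principle

*Proof of Theorem 1.1* We replace each $S$ by $S\cap I^d$. This adds the coordinate axes to $\Gamma$, which leaves $r$ unchanged, and it adds $2d$ to $b$. If $S\cap I^d$ has empty interior, then $S$ misses the open cube, and both processes vanish at $S$. It is therefore enough to prove the bound on $\mathscr K_0$, with the exponent $b+d+5$. Put $L=\log n$.

*Reduction to a finite class.* Each $S\in\mathscr K_0$ is the closure of a union of connected components of $\{p\neq0\}$, with $\deg p\le b$. By cylindrical decomposition, such closures belong to finitely many semialgebraic families.

Divide $I^d$ into cubes of side $\epsilon$. Within one family, the condition "$S$ meets a given cube" is decided by the signs of boundedly many polynomials of bounded degree in the parameter. So there are at most $C\epsilon^{-C}$ possible lists of cubes met by $S$ (Basu et al. 2006, Chap. 7).

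Two convex bodies $S,S'$ with the same list are at Hausdorff distance at most $\epsilon\sqrt d$. Then $S\triangle S'$ lies in the $\epsilon\sqrt d$-neighborhood of $\partial S'$, whose measure is $\lesssim\epsilon$. In particular the covering numbers of $\mathscr K_0$ are polynomial, and a continuous bridge exists (Dudley 1973).

Take $\epsilon=1/n$, and let $\mathscr N$ contain one body $S'$ for each list. By Bernstein's inequality, with probability at least $1-n^{-3}$, each of the above neighborhoods contains $\lesssim L$ observations. For any bridge, Dudley's entropy bound and Gaussian concentration control the increments over pairs with $\mu(S\triangle S')\lesssim1/n$. Hence, with probability at least $1-2n^{-3}$, each $S$ and its representative $S'$ satisfy

$$\sqrt n\,|X^{(n)}(S)-X^{(n)}(S')|+\sqrt n\,|B_n(S)-B_n(S')|\lesssim L.\tag{4.1}$$

Also $1+n\delta(S')^d\asymp1+n\delta(S)^d$. It remains to treat $\mathscr N$, which has at most $n^C$ elements.

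*Decomposition of the indicators.* Put $\Omega_0=\emptyset$ and $\Omega_j=\bigcup_{1\le i\le j}(A_{2^i}\cup-A_{2^i})$. Let $D_j=\Omega_j\setminus\Omega_{j-1}$. For $1\le j\lesssim L$ and $S_0\in\mathscr K_0$, Theorem 3.1 gives

$$|D_j|\lesssim2^{jr}L^{b+2d},\qquad\int_{\mathbb R^d\setminus\Omega_{j-1}}|\widehat{\mathbb 1_{S_0}}|^2\lesssim2^{-j}L^b.\tag{4.2}$$

Let $h$ range over the powers of $2$ in $[n^{-1/d},1]$. Let $j(h)$ be the least $j\ge1$ with $2^{jr}\ge nh^d$. For $j\le j(h)$ with $|D_j|>0$, let $v_{h,j}(x)$ be the unit vector

$$\xi\mapsto|D_j|^{-1/2}e^{i\xi\cdot x/h}$$

of $L^2(D_j)$, viewed as a real Hilbert space. There are $\lesssim L^2$ pairs $(h,j)$. Let $v(x)$ be the direct sum of the $v_{h,j}(x)$, normalized to have length one.

For $S\in\mathscr N$, take the least such $h$ for which $S=t+hS_0$ with $S_0\subset I^d$. Then $S_0\in\mathscr K_0$, and $N=nh^d$ satisfies $1\le N\lesssim1+n\delta(S)^d$. Define the real functions

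$$g_S(x)=(2\pi)^{-d}\int_{\Omega_{j(h)}}\widehat{\mathbb 1_{S_0}}(\xi)\,e^{i\xi\cdot(x-t)/h}d\xi,\qquad e_S=\mathbb 1_S-g_S.$$

By (4.2), the contribution of $D_j$ to $g_S(x)$ is the inner product of $v_{h,j}(x)$ with a vector of length $\lesssim2^{j(r-1)/2}L^{b+d}$. Hence $g_S=u_S\cdot v$, where

$$|u_S|\lesssim\beta_S:=N^{(r-1)/(2r)}L^{b+d+3/2}.\tag{4.3}$$

By (4.3), Plancherel's theorem and the boundedness of $f$,

$$\|e_S\|_\infty\lesssim\beta_S,\qquad n\int e_S^2\,d\mu\lesssim N\,2^{-j(h)}L^b\lesssim\beta_S^2.\tag{4.4}$$

*Construction of the bridge.* Apply Theorem 2.1 to the projections of $(v(x_i)-\mathbb Ev(x_i))/2$ on the span of the $u_S$. Take $q=CL$ with $C$ large. The variables $2n^{-1/2}u_S\cdot G$ have the joint law of a bridge evaluated at the functions $g_S$.

By the lemma of Skorohod (1976), we can therefore define on our space a bridge $B_n$, indexed by $\mathscr K_0$ and the $g_S$, with $B_n(g_S)=2n^{-1/2}u_S\cdot G$. Markov's inequality and a union bound give, with probability at least $1-n^{-3}$,

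$$\sqrt n\,|X^{(n)}(g_S)-B_n(g_S)|\lesssim\beta_SL^3\qquad(S\in\mathscr N).$$

Put $B_n(e_S)=B_n(S)-B_n(g_S)$. By (4.4), Bernstein's inequality and the Gaussian tail bound, we have with the same probability

$$\sqrt n\,\big(|X^{(n)}(e_S)|+|B_n(e_S)|\big)\lesssim\beta_SL\qquad(S\in\mathscr N).$$

Together with (4.1), these bounds give the exponent $b+d+9/2$, up to a constant factor. This proves the theorem for $n$ large enough. □

## 5 Lower bounds

As in Beck (1985), we average over translations and use Plancherel's theorem. We first find many frequencies at which the class is large.

**Lemma 5.1** *Let $\mathscr C$ have normal dimension $r$. There is a probability measure $\nu$ on $\Theta$, under which the $S_\theta$ lie in a fixed ball, with the following property. For large $R$, the function*

$$w(\xi)=\int|\widehat{\mathbb 1_{S_\theta}}(\xi)|^2\,\nu(d\theta)$$

*is $\gtrsim R^{-r-1}$ on a symmetric subset of $(CR\log R)\,\mathbb B$ of volume $\gtrsim R^r(\log R)^{-d-2}$.*

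*Proof.* Take a cylindrical decomposition of $\{(\theta,x):x\in\partial S_\theta\}$ into analytic cells. For each $\theta$, the fibers of dimension $d-1$ are relatively open in $\partial S_\theta$, and their union is dense. So their normals generate a dense subcone of $\Gamma(\mathscr C)$, and one cell generates a cone of dimension $r$.

After a permutation of coordinates, this cell is a graph $x_d=\varphi(y,\theta)$, and $(y,\theta)\mapsto\nabla_y\varphi$ has rank $r-1$ on an open set. Semialgebraic functions are continuous on a dense open set. So, after shrinking the open set and reflecting if necessary, we may assume that:

- the $S_\theta$ lie in a fixed ball;
- $S_\theta$ contains a vertical segment of fixed length below each point of the graph;
- $\nabla_y^2\varphi$ has constant rank $\rho$.

By the constant rank theorem, we may parametrize the graph as $x(a,a',\theta)$, with $a\in\mathbb R^\rho$ and $a'\in\mathbb R^{d-1-\rho}$, so that the outer normal $(-\nabla_y\varphi,1)$ is a function $\mathbf n(a,\theta)$ alone. Freeze all but $k=r-1-\rho$ coordinates of $\theta$, chosen so that $\mathbf n$ becomes an immersion. All variables now range over small cubes. Let $\nu$ be the uniform law of the remaining coordinates of $\theta$.

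Fix $(a_0,\theta)$, let $\mathbf n_0=\mathbf n(a_0,\theta)$, and define $\sigma_\xi$ for $S_\theta$ as in Sect. 3. The smooth function $\sigma_{\mathbf n_0}(x(a,a',\theta))$ is nonnegative and vanishes when $a=a_0$. It is therefore $\lesssim|a-a_0|^2$.

Consider the points lying at most $1/R$ below the part of the graph where $|a-a_0|\le R^{-1/2}$. They form a subset of $S_\theta$ of volume $\gtrsim R^{-1-\rho/2}$, on which $\sigma_{\mathbf n_0}\lesssim1/R$. Hence

$$\int_{S_\theta}e^{-\sigma_\xi(x)}dx\gtrsim R^{-1-\rho/2}\qquad\text{if }|\xi-s\,\mathbf n_0|\le2\text{ for some }s\in[R,2R].\tag{5.1}$$

Let $H$ be the $1$-neighborhood of the set of points $s\,\mathbf n(a,\theta)$, where $s\in[R,2R]$ and $(a,\theta)$ ranges over a smaller cube. This set of points is a fixed $r$-dimensional manifold dilated by $R$. So $|H|\gtrsim R^r$.

For $\xi\in H$, the condition in (5.1) holds on a set of $\theta$ of measure $\gtrsim R^{-k}$. Consider the entire function with values in $L^2(\nu)$

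$$F(z)=\Big(\int_{S_\theta}e^{-z\sigma_\xi(x)}dx\Big)_\theta.$$

We have $\|F(1)\|^2\gtrsim R^{-k-2-\rho}=R^{-r-1}$. Also $\|F(is)\|^2=w(s\xi)$ for real $s$, and $\|F\|\le C$ on the right half-plane. Since $\log\|F\|$ is subharmonic,

$$\log\|F(1)\|\le\int\log\|F(is)\|\,\frac{ds}{\pi(1+s^2)}.$$

So the symmetric set $\{s:\|F(is)\|\ge\|F(1)\|/e\}$ has Cauchy measure at least $\beta=c/\log R$. It then meets $[\beta/4,4/\beta]$ in a set of Lebesgue measure at least $\beta$.

By Fubini's theorem, there is an $s$ in this interval such that $w(s\xi)\gtrsim R^{-r-1}$ for a proportion at least $\beta^2/4$ of the $\xi\in H$. The corresponding points $\pm s\xi$ form the required set. □

*Proof of Theorem 1.2* We test the error against a function chosen from the bridge, and use only that the empirical measure is a probability measure. Huang et al. (2026) use this principle for smoothness classes.

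Put $L=\log n$, $N=nh^d$ and $R=(NL^{d+4})^{1/r}$. Let $\Omega$ be the set of Lemma 5.1 dilated by $1/h$, and let $m=|\Omega|$. Then

$$m\gtrsim nL^2,\qquad\Omega\subset n^2\,\mathbb B.\tag{5.2}$$

The translates of the indicator of a convex body span $L^2(\mathbb R^d)$, because its Fourier transform is nonzero almost everywhere. So $B_n$ extends to a linear Gaussian process on $L^2(\mu)$.

Let $\Delta=X^{(n)}-B_n$. Write $\hat X(\xi)$, $\hat B(\xi)$ and $\hat\Delta(\xi)$ for the values of the three processes at the function $x\mapsto e^{-i\xi\cdot x}$. Let $\|\cdot\|$ be the norm of $L^2(\Omega)$.

The function $t\mapsto\Delta(t+hS_\theta)$ vanishes outside a fixed ball. Its Fourier transform is $h^d\,\widehat{\mathbb 1_{S_\theta}}(-h\xi)\,\hat\Delta(\xi)$. Plancherel's theorem and integration against $\nu$ give

$$\sup_{\mathscr C_h}|\Delta|^2\gtrsim h^{2d}R^{-r-1}\|\hat\Delta\|^2\quad\text{a.s.}\tag{5.3}$$

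We have $\mathbb E\|\hat B\|^2=\int_\Omega(1-|\hat f|^2)\ge m-C$. Since $f$ is bounded, the inner product of $\hat B$ with any unit vector has variance $\lesssim1$. By Gaussian concentration, $\|\hat B\|\ge\sqrt m/2$ with probability at least $1-e^{-cm}$.

Next consider the real Gaussian field $U(x)=\int_\Omega\hat B(\xi)e^{i\xi\cdot x}d\xi$. Plancherel's theorem and (5.2) give

$$\mathbb EU(x)^2\lesssim m,\qquad\mathbb E(U(x)-U(y))^2\lesssim mn^4|x-y|^2.$$

By Dudley's bound and Gaussian concentration, $\sup_{I^d}|U|\lesssim\sqrt{mL}$ with probability at least $1-n^{-3}$. On this event, whatever the observations are,

$$\Big|\int_\Omega\hat B\,\overline{\hat X}\Big|=|X^{(n)}(U)|\le2\sqrt n\,\sup_{I^d}|U|\le C\sqrt{nmL}\le m/8.$$

The last inequality holds for large $n$ by (5.2). On both events,

$$\|\hat B\|\,\|\hat\Delta\|\ge\|\hat B\|^2-m/8\ge\|\hat B\|^2/2,$$

so $\|\hat\Delta\|\ge\sqrt m/4$. Now (5.2) and (5.3) yield

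$$n\sup_{\mathscr C_h}|\Delta|^2\gtrsim N^2L^2R^{-r-1}\ge N^{1-1/r}L^{-2d-6}.$$

This proves the theorem for $n$ large enough. □

## 6 Application to kernel density estimators

*Proof of Corollary 1.2* We have

$$Z_{n,h}(x)=h^{-d/2}\int X^{(n)}(x+shW)\,\pi(ds).$$

Define $G_{n,h}$ by the same formula, using the bridge of Theorem 1.1 for a class $\mathscr K(\Gamma(\{W\}),b)$ which contains $W$. The sets $x+shW$ belong to this class and have diameter $\lesssim h$. On the event of Theorem 1.1 we get, for all $h\in[n^{-1/d},1]$,

$$\|Z_{n,h}-G_{n,h}\|_\infty\le(nh^d)^{-1/2}(nh^d)^{(r-1)/(2r)}(\log n)^C.$$

This is (i). For (ii), the formula $B_n(x+hW)=h^{d/2}|W|\,G(x)$ defines a Brownian bridge indexed by the translates of $hW$. Theorem 1.2 applies with $\mathscr C=\{W\}$. □

## Appendix: Proofs of the lemmas of Sect. 3

We use the following standard facts (van den Dries 1998; Basu et al. 2006).

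- A set defined by a fixed first order formula from sets of bounded complexity has bounded complexity.
- Such a set has a bounded number of connected components.
- A point can be chosen in each nonempty fiber of such a set by a map of bounded complexity.
- A semialgebraic map is $C^1$ near almost every point of its domain.

Let $U\subset\mathbb R^d$, and let $F:U\to\mathbb R^d$ have bounded complexity. The points of a fiber at which $\det DF\neq0$ are isolated in that fiber, so their number is bounded. The area formula gives

$$\int_U|\det DF|\lesssim|F(U)|.\tag{A.0}$$

By the Cauchy–Binet formula, a map $F$ of bounded complexity from $U$ into $[-1,1]^k$ therefore satisfies

$$\int_U\det(DF^TDF)^{1/2}\lesssim1.\tag{A.1}$$

### A. Proof of Lemma 3.1

Choose a representation $\xi=\sum\eta_j(\xi)$ on $\Lambda_R$ by a map of bounded complexity. Put

$$G_j=\mathrm{Id}+\sum_{i\le j}\eta_i\eta_i^*,\qquad w_j=G_{j-1}^{-1}\eta_j,\qquad\rho_j^2=1+\eta_j^*w_j.$$

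Then $\rho_j\ge1$ and $\prod\rho_j=V(\eta)\le R$. Split $\Lambda_R$ into $\lesssim(\log R)^b$ pieces, on each of which $\lambda_j/2\le\rho_j<\lambda_j$ for fixed powers of two $\lambda_j$. It suffices to show that each piece $U$ has volume $\lesssim R^r$.

On $U$, put $\zeta_j=w_j/\lambda_j$ and $c_{ji}=\eta_i^*w_j/\lambda_j$ for $i<j$. The identity $\eta_j=G_{j-1}w_j$ gives

$$\eta_j=\lambda_j\Big(\zeta_j+\sum_{i<j}c_{ji}\eta_i\Big),\qquad|\zeta_j|^2+\sum_{i<j}|c_{ji}|^2=\frac{\rho_j^2-1}{\lambda_j^2}\le1.\tag{A.2}$$

Let $F(\xi)$ list the real and imaginary parts of all the $\zeta_j$ and $c_{ji}$. By (A.2), $\xi$ is a polynomial function of $F(\xi)$, so $DF$ is injective almost everywhere. Define

$$T=(DF^TDF)^{-1/2},\qquad E_j=(D\eta_j)\,T,$$

$$K_j=E_jE_j^*+\eta_j\eta_j^*,\qquad P_j=\mathrm{Id}+\sum_{i\le j}K_i.$$

We claim that $K_j$ has rank at most $r$ almost everywhere. Taking singular loci repeatedly splits $\Gamma^{\mathbb C}$ into finitely many complex manifolds of dimension at most $r$, each stable under nonzero scalars. For almost every $\xi$, the map $\eta_j$ sends a neighborhood of $\xi$ into one of them. The tangent space of that manifold at $\eta_j(\xi)$ contains both $\eta_j(\xi)$ and the columns of $E_j$. This proves the claim.

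The matrix $(DF)T$ is an isometry. So (A.2) and its derivative give, for every $z\in\mathbb C^d$,

$$|z^*\eta_j|+|z^*E_j|\lesssim\lambda_j\Big(|z|+\sum_{i<j}\big(|z^*\eta_i|+|z^*E_i|\big)\Big).$$

Hence $K_j\preceq C\lambda_j^2P_{j-1}$. By the claim, $P_{j-1}^{-1/2}K_jP_{j-1}^{-1/2}$ has at most $r$ nonzero eigenvalues, each $\lesssim\lambda_j^2$. Thus $\det P_j\lesssim\lambda_j^{2r}\det P_{j-1}$, and so $\det P_b\lesssim R^{2r}$.

Finally, $\sum E_j=T$ because $\sum\eta_j=\xi$. So $T^2\preceq bP_b$, which gives $\det(DF^TDF)^{1/2}\gtrsim R^{-r}$. By (A.1), $|U|\lesssim R^r$. □

### B. Proof of Lemma 3.2

Let $p$ have minimal degree $k\le b$ among the nonzero real polynomials vanishing on $\partial S$. It is squarefree. We first show that

$$\nabla p(z)\in\Gamma^{\mathbb C}\qquad\text{for every complex zero }z\text{ of }p.\tag{B.1}$$

Let $q$ be a factor of $p$, irreducible over $\mathbb R$. By minimality, $O=\partial S\cap\{p/q\ne0\}$ is a nonempty open subset of $\partial S$, and $q$ vanishes on it. The complex Zariski closure of $O$ has dimension $d-1$, lies in $\{q=0\}$ and is stable under conjugation. So it is the whole complex zero set of $q$.

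Smooth boundary points are dense in $O$, and at each of them $\nabla q$ is normal to $S$. Hence $\nabla q$ maps $O$, and therefore its Zariski closure, into $\Gamma^{\mathbb C}$. At a zero of $q$, the vector $\nabla p$ is a multiple of $\nabla q$. This proves (B.1).

Choose $e\in\mathbb R^d$ at which the leading form of $p$ is nonzero, and write

$$p(x-se)=\sum_{i=0}^ka_i(x)s^i=a_k\prod_{j=1}^k(s-\ell_j(x)).$$

Here $a_k$ is a nonzero constant. Ordered lexicographically, the complex roots $\ell_j$ are functions of bounded complexity. Near almost every $x$ they are nonzero, simple and smooth.

Differentiating $p(x-\ell_je)=0$ shows that $\nabla\ell_j$ is a multiple of $\nabla p(x-\ell_je)$. So $\eta_j=\nabla\ell_j/\ell_j$ belongs to $\Gamma^{\mathbb C}$. With $\eta_j=0$ for $j>k$, we have

$$\nabla p/p=\eta_1+\dots+\eta_b.$$

It remains to bound the measure of $\{V(\eta)>R\}$. Let $\|a\|$ denote the supremum of $|a|$ on $I^d$. For a nonzero polynomial $a$ of degree at most $b$, the Remez inequality of Brudnyi and Ganzburg (1973) gives

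$$|\{x\in I^d:|a(x)|\le\epsilon\|a\|\}|\lesssim\epsilon^{1/b}.$$

So, outside a set of measure $\lesssim1/R$, we have $|a_i(x)|\ge R^{-b}\|a_i\|$ for all $i$.

At a root $\ell$, the two largest of the numbers $|a_i(x)\ell^i|$ differ by a factor at most $b$. Hence $|\ell|$ is within a factor $bR^b$ of one of the constants $(\|a_i\|/\|a_{i'}\|)^{1/(i'-i)}$. The rest of $I^d$ thus splits into $\lesssim(\log R)^b$ pieces of bounded complexity, on each of which $\lambda_j/2\le|\ell_j|<\lambda_j$ for fixed $\lambda_j$.

On such a piece, let $F(x)$ consist of $x$ and the real and imaginary parts of the $\ell_j(x)/\lambda_j$. Then

$$DF^TDF\succeq\mathrm{Id}+\tfrac14\sum_j\operatorname{Re}(\eta_j\eta_j^*)\succeq\tfrac18\Big(\mathrm{Id}+\sum_j\eta_j\eta_j^*\Big).$$

By (A.1), the integral of $V(\eta)$ over the piece is $\lesssim1$. Apply Markov's inequality and sum over the pieces. □

### C. Proof of Lemma 3.3

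The Jacobian argument used here is that of Katz and Rogers (2018).

Let $|E\cap\Lambda|\ge\alpha|E|$ and $\zeta\in E$. Polar coordinates about $\zeta$ provide a vector $v$ such that $\{s\in[0,1]:\zeta+sv\in\Lambda\}$ has measure at least $\alpha/d$. This set has a bounded number of components. So it contains a closed interval of some length $\beta>0$ depending only on $\alpha$ and the complexity of $\Lambda$. After shortening $v$, we obtain

$$\zeta+sv\in\Lambda\qquad\text{for all }s\in[1-\beta,1].\tag{C.1}$$

Let $\Lambda^+$ be the set of all $\zeta$ for which some $v$ satisfies (C.1). Choose $v=v(\zeta)$ by a map of bounded complexity. Applying (A.0) to $\zeta\mapsto\zeta+sv(\zeta)$ gives

$$\int_{\Lambda^+}|\det(\mathrm{Id}+s\,Dv)|\,d\zeta\lesssim|\Lambda|\qquad(1-\beta\le s\le1).$$

The determinant is a polynomial in $s$ of degree at most $d$, equal to $1$ at $s=0$. By equivalence of norms on such polynomials, the integral of its absolute value over $[1-\beta,1]$ is $\gtrsim1$. Integrating in $s$ yields $|\Lambda^+|\lesssim|\Lambda|$. □
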